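# Edgeworth expansions of any length for a sample sum under a strongly Rayleigh design

Claude

*Autonomous unpublished manuscript*

**Abstract.**

A sample of fixed size is taken from a finite population of independent random variables by an arbitrary strongly Rayleigh design, independent of these variables. Simple random, rejective, Sampford and ordered pivotal sampling are special cases. For every $k\ge1$ we bound the remainder of the $k$-term Edgeworth expansion of a non-degenerate sample sum, assuming finite moments of order $k+1+\delta$, $0<\delta\le1$. The bound consists of a Lyapunov ratio of Sen–Yates–Grundy type and an explicit smoothness term. The latter is not needed for $k=1$ or for smooth test functions. The design enters the bound only through its inclusion probabilities of the first two orders, and the constant depends only on $k+\delta$. Bounds for the cumulants and a two-sided Rosenthal inequality are obtained in the same terms.

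## 1. Introduction

Let $Y_1,\dots,Y_N$ be a population of independent random variables (r.v.s). A sample of fixed size $n\ge1$ is selected independently of them. Put $\eta_j=1$ if the $j$-th unit is selected and $\eta_j=0$ otherwise. We study the distribution of
$$S=Y_1\eta_1+\dots+Y_N\eta_N .$$
When $Y_j$ is a study value divided by its inclusion probability, $S$ is the Horvitz–Thompson estimator. Random $Y_j$ account for later stages of sampling.

For simple random sampling the theory is well developed. For non-random $Y_j$, asymptotic normality is due to Erdős and Rényi (1959) and Hájek (1960), the Berry–Esseen bound to Bikelis (1969) and Höglund (1978), and expansions to Robinson (1978) and Bickel and van Zwet (1978). Random $Y_j$ were treated by von Bahr (1972), Mirakhmedov (1983), Zhao et al (2004) and Hu et al (2007). Mohamed and Mirakhmedov (2013) gave a rule for the general term of the expansion. For $k\le3$ they estimated the remainder after $k$ terms under moments of order $k+1+\delta$. They also conjectured that for $k=1$ a Lyapunov ratio alone bounds the remainder, which follows from Corollary 1.4 of Chen and Fang (2015).

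These expansions use either the symmetry of the design or a representation of the $\eta_j$ as independent r.v.s conditioned on their sum; see Mirakhmedov et al (2014) for a general form of the second method. Most designs with unequal probabilities have neither property. Many of them, however, are *strongly Rayleigh* in the sense of Borcea et al (2009): the polynomial
$$g(z)=E\,z_1^{\eta_1}\cdots z_N^{\eta_N}$$
does not vanish when all $\operatorname{Im}z_j>0$. This class contains simple random, rejective, Sampford, Pareto and ordered pivotal sampling (Brändén and Jonasson (2012)) and determinantal designs (Loonis and Mary (2019)). It is closed under independent stratification.

Central limit theorems for members of the class were proved, among others, by Hájek (1964), Berger (1998), Soshnikov (2002), Brändén and Jonasson (2012) and Ghosh et al (2016). The zero-free region method of Michelen and Sahasrabudhe (2019) gives a normal approximation in terms of the largest weight. It is applied to sampling designs in Theorem A.9 of arXiv:2612.29917. We know of no earlier expansion of arbitrary length for this class under moment conditions.

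Our main result, Theorem 3.1, gives such an expansion for every strongly Rayleigh design of fixed size. There is no restriction on $n$, $N$ or the inclusion probabilities. The remainder is governed by the Sen–Yates–Grundy variance formula, with squares replaced by higher powers for the Lyapunov ratio and by $1-\cos$ for the smoothness term. Thus inclusion probabilities of the first two orders control the error at every order. For general designs they do not even decide asymptotic normality (Chen (2026)). Theorem 3.2 gives the versions for smooth test functions and for lattice probabilities. Theorem 3.3 shows that the moment characteristic is the right one for each design, since together with the variance it gives $E|S-ES|^r$ up to a factor depending only on $r>2$.

The difficulty is that, under moment conditions alone, the characteristic function (ch.f.) of $S$ is a value of $g$ outside the region where $g$ is known to be zero-free. We therefore prove a Taylor formula for the logarithmic derivative of $g$ which, with the denominator cleared, holds on all of $\mathbb C^N$ (Lemma 4.2). We insert it in a differential equation that takes the place of the Erdős–Rényi formula. Sec 2 describes the expansion and this equation, Sec 3 states the results, and Sec 4 contains the proofs.

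Throughout, the design is strongly Rayleigh of fixed size and $\sigma^2=\operatorname{Var}S>0$. We write $\mathbf 1=(1,\dots,1)$, $y_+=\max(y,0)$ and $\partial_b=\sum b_j\,\partial/\partial z_j$. The letter $C$ denotes positive constants that depend only on the orders of the moments, forms and expansions involved, never on the design or the population.

## 2. The general term of the expansion and an equation for the ch.f.

Let $\pi_j=E\eta_j$, $\pi_{jl}=E\eta_j\eta_l$ and
$$w_{jl}=\pi_j\pi_l-\pi_{jl}\quad(j\ne l),\qquad w_{jj}=\pi_j^2 . \tag{2.1}$$
Equivalently, $(w_{jl})$ is minus the Hessian of $\log g$ at $\mathbf 1$. The $w_{jl}$ are non-negative (see Lemma 4.3). Since the size is fixed,
$$\sum_l w_{jl}=\pi_j,\qquad \sum_{l\ne j}w_{jl}=\pi_j(1-\pi_j). \tag{2.2}$$
Let $(Y_l')$ be an independent copy of $(Y_l)$, and put
$$B_r=\frac12\sum_{j,l}w_{jl}\,E|Y_j-Y_l'|^r,\qquad \beta_r=B_r/\sigma^r . \tag{2.3}$$
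Then $B_2=\sigma^2$, which is the Sen–Yates–Grundy formula. By Hölder's inequality,
$$\beta_\nu\le\beta_r^{(\nu-2)/(r-2)},\qquad 2\le\nu\le r,\quad r>2. \tag{2.4}$$

Define symmetric $m$-linear forms $L_m$ on $\mathbb C^N$ by the expansion, for small $u$,
$$\log g(\mathbf 1+u)=\sum_{m\ge1}\frac{(-1)^{m-1}}{m}L_m(u^m). \tag{2.5}$$
Here and below $u^m$ stands for the argument $u$ repeated $m$ times. The coefficients of $L_m$ are polynomials in the inclusion probabilities of order at most $m$. In particular $L_1(x)=\sum\pi_jx_j$ and $L_2(x,y)=\sum w_{jl}x_jy_l$. Differentiation gives
$$\partial_b\log g(\mathbf 1+u)=\sum_{m\ge0}(-1)^mL_{m+1}(b,u^m). \tag{2.6}$$
For $b=\mathbf 1+u$ the left side equals $n$, because $g$ is homogeneous. Hence
$$L_{m+1}(\mathbf 1,x_1,\dots,x_m)=L_m(x_1,\dots,x_m),\qquad m\ge1 . \tag{2.7}$$

With $\phi_j(t)=Ee^{itY_j}$ we have $Ee^{itS}=g(\phi_1(t),\dots,\phi_N(t))$. Let $\alpha_\nu=(EY_1^\nu,\dots,EY_N^\nu)$. By (2.5), the cumulants of $S$ are
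$$\kappa_\nu=\sum_{m=1}^{\nu}\frac{(-1)^{m-1}}m\sum_{\substack{\nu_1+\dots+\nu_m=\nu\\ \nu_1,\dots,\nu_m\ge1}}\frac{\nu!}{\nu_1!\cdots\nu_m!}\,L_m(\alpha_{\nu_1},\dots,\alpha_{\nu_m}).$$
For instance $\kappa_3=L_1(\alpha_3)-3L_2(\alpha_2,\alpha_1)+2L_3(\alpha_1^3)$. Define polynomials $P_\nu$ by the formal identity
$$\exp\Big\{\sum_{\nu\ge3}\frac{\kappa_\nu y^\nu}{\nu!\,\sigma^\nu}\zeta^{\nu-2}\Big\}=\sum_{\nu\ge0}P_\nu(y)\zeta^\nu .$$
The $k$-term expansion of $\varphi(t)=E\exp\{it(S-ES)/\sigma\}$ is
$$W_k(t)=e^{-t^2/2}\sum_{\nu=0}^{k-1}P_\nu(it). \tag{2.8}$$
It involves cumulants up to order $k+1$. Let $\Phi$ be the standard normal distribution function. Replacing each $(it)^\nu e^{-t^2/2}$ by $(-1)^\nu\Phi^{(\nu)}(u)$ gives the expansion $\mathbb W_k(u)$ of the distribution function. Thus $\mathbb W_1=\Phi$.

Now let $Y_j=a_j$ be non-random; the general case will be reduced to this one. For real $s$ put
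$$S_s=\sum_j(a_j-s)_+(\eta_j-\pi_j).$$
Since $\sum(\eta_j-\pi_j)=0$, we have $S_s=S-ES$ for $s\le\min a_j$, while $S_s=0$ for $s\ge\max a_j$. For the same reason, if $f$ is continuously differentiable and $s$ is not one of the $a_j$,
$$\frac{d}{ds}Ef(S_s)=\sum_{j:\,a_j\le s}E(\eta_j-\pi_j)f'(S_s). \tag{2.9}$$
Let $b_s$ be the indicator vector of $\{j:a_j\le s\}$. Put
$$u_s=(e^{it(a_j-s)_+}-1)_j,\qquad \mu(s)=\sum\pi_j(a_j-s)_+ .$$
The function $\Psi(s)=Ee^{itS_s}=e^{-it\mu(s)}g(\mathbf 1+u_s)$ then satisfies
$$\Psi'(s)=it\,e^{-it\mu(s)}\big[\partial_{b_s}g(\mathbf 1+u_s)-L_1(b_s)\,g(\mathbf 1+u_s)\big]. \tag{2.10}$$
If the series (2.6) converged at $u_s$, this would be a linear equation with explicit coefficients. In general it diverges, but we shall show that its partial sums may still be used.

## 3. Main results

Let $k\ge1$ be an integer, $0<\delta\le1$ and $r=k+1+\delta$. Assume that $E|Y_j|^r<\infty$ for all $j$. Put $\rho=\min(r,3)$, $T_0=1/(2\beta_\rho)$,
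$$\Delta_k=\sup_u\big|P\{S<ES+u\sigma\}-\mathbb W_k(u)\big|,$$
and
$$\begin{aligned}Q(t)&=\frac12\sum_{j,l}w_{jl}\,E\big(1-\cos t(Y_j-Y_l')\big)\\&=\frac12\sum_j\pi_j\big(1-|\phi_j(t)|^2\big)+\frac14\sum_{j,l}w_{jl}|\phi_j(t)-\phi_l(t)|^2 .\end{aligned} \tag{3.1}$$

**Theorem 3.1.** For every strongly Rayleigh design of fixed size and every $T\ge T_0$,
$$\Delta_k\le C_r\Big(\beta_r+\frac1T+\int_{T_0/\sigma}^{T/\sigma}e^{-Q(t)}\,\frac{dt}t\Big), \tag{3.2}$$
where $C_r$ depends only on $r$. For $k=1$ the choice $T=T_0$ gives $\Delta_1\le C\beta_{2+\delta}$. □

**Theorem 3.2.** Under the same conditions the following hold.

(a) If $f(y)=\int e^{ity}\,M(dt)$ for a finite complex measure $M$, then
$$\Big|Ef\Big(\frac{S-ES}\sigma\Big)-\int f\,d\mathbb W_k\Big|\le C_r\,\beta_r\int(1+|t|)^k\,|M|(dt).$$

(b) If the $Y_j$ are integer valued, then for every integer $y$
$$\Big|\sigma P\{S=y\}-\mathbb W_k'\Big(\frac{y-ES}\sigma\Big)\Big|\le C_r\Big(\beta_r+\sigma\int_{T_0/\sigma\le t\le\pi}e^{-Q(t)}dt\Big).\qquad\square$$

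**Theorem 3.3.** Under the same conditions $|\kappa_\nu|\le C_\nu B_\nu$ for all integers $2\le\nu\le r$, and
$$\max\big(\sigma^r,\,2^{2-r}B_r\big)\le E|S-ES|^r\le C_r(\sigma^r+B_r).\qquad\square \tag{3.3}$$

**Corollary 3.1.** Fix $r>3$. Consider a sequence of populations and designs along which the number $D$ defined below tends to infinity. Then $\Delta_k=O(D^{-(r-2)/2})$ in each of the following cases.

(a) The designs are arbitrary strongly Rayleigh designs of size $D=n$, $\sum\pi_jE|Y_j|^r=O(n)$, and for every $\varepsilon>0$
$$\limsup\ \sup_{|t|\ge\varepsilon}\ n^{-1}\sum\pi_j|\phi_j(t)|<1 .$$

(b) The designs are rejective and $Y_j=a_j$ are non-random. With $d_j=\pi_j(1-\pi_j)$ and $D=\sum d_j$, we have $\sum d_j|a_j|^r=O(D)$, and for every $\varepsilon>0$
$$\limsup\ \sup_{\varepsilon\le|t|\le D^{(r-3)/2}}\ \Big|D^{-1}\sum d_je^{ita_j}\Big|<1 .\qquad\square$$

**Remark 3.1.** Let $\xi_j$ be Bernoulli$(\pi_j)$ and independent of $Y_j$. For a constant $\gamma$ put $Z_j=(Y_j-\gamma)\xi_j-\pi_jE(Y_j-\gamma)$. By (2.2), and then Jensen's inequality conditionally on $\xi_j$,
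$$B_r\le C\sum_j\big(\pi_jE|Y_j-EY_j|^r+\pi_j(1-\pi_j)|EY_j-\gamma|^r\big)\le C\sum_jE|Z_j|^r .$$
The left side can be far smaller than the right when the design balances the sample. For example, take $a_j=j$, $N=2n$, and choose one unit at random from each of the pairs $\{1,2\},\{3,4\},\dots$. Then $B_r=n/4$, while the right side is at least of order $n^{r+1}$. The Rosenthal inequality for negatively associated r.v.s (Shao (2000)) uses moments of the individual summands, so unlike (3.3) it cannot be reversed. □

**Remark 3.2.** For simple random sampling take $\gamma=N^{-1}\sum EY_j$ and $q=1-n/N$. Then $\sigma^2\ge\sum\operatorname{Var}Z_j$, so $\beta_r$ is at most a constant times the Lyapunov ratio of Mohamed and Mirakhmedov (2013). Hence, if exact cumulants are used, the additional term $(nq)^{-(r-2)/2}$ in their Theorem 3.2 is not needed for any $k$. Moreover, (3.1) gives
$$2Q(t)\ge\max\Big\{n\Big(1-N^{-1}\sum|\phi_j(t)|^2\Big),\ nq\Big(1-\Big|N^{-1}\sum\phi_j(t)\Big|^2\Big)\Big\}.$$
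This contains both of their smoothness estimates, up to constants in the exponents. For $n=N$ we obtain the classical expansion for independent summands. □

**Remark 3.3.** A strongly Rayleigh design of random size $\zeta$ extends to one of fixed size by the addition of dummy units (Borcea et al (2009), Theorem 4.2). Give these units the value zero. Theorems 3.1–3.3 then apply, with $\sum\operatorname{cov}(\eta_j,\zeta)E|Y_j|^r$ added to $B_r$ and $\sum\operatorname{cov}(\eta_j,\zeta)(1-\operatorname{Re}\phi_j(t))$ added to $Q(t)$. □

**Remark 3.4.** Let $x_1,\dots,x_n$ be a determinantal point process whose kernel $K$ is an orthogonal projection of rank $n$. Let $S=\sum f(x_l)$, where $f$ is real and $\int|f(x)|^rK(x,x)\,dx<\infty$. Theorems 3.1–3.3 hold for $S$ (with $f$ integer valued in Theorem 3.2(b)), where now
$$B_r=\frac12\iint|f(x)-f(y)|^r|K(x,y)|^2dx\,dy,$$
$$Q(t)=\frac12\iint\big(1-\cos t(f(x)-f(y))\big)|K(x,y)|^2dx\,dy .$$
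Indeed, for simple $f$ the counts of its level sets have generating polynomial $\det(\sum z_jA_j)$. Here $A_j$ is the Gram matrix, over the $j$-th level set, of an orthonormal basis of the range of $K$. Splitting each $A_j$ into positive semidefinite matrices of rank one gives a strongly Rayleigh design. Its weights (2.1) between two level sets add up to $\operatorname{tr}A_jA_l$, which is the integral of $|K|^2$ over their product. General $f$ follows by the passage to the limit described before Lemma 4.7. □

**Remark 3.5.** For $k\ge2$ the smoothness term in (3.2) cannot be dropped, as sums of Bernoulli r.v.s show. Large deviations are not treated here, and nothing is claimed for designs that are not strongly Rayleigh. □

## 4. Lemmas and Proofs

The first lemma is a Hermitian form of the theorem of Helton and Vinnikov (2007) with a prescribed interlacing polynomial; compare Plaumann and Vinzant (2013). We give a proof that needs no smoothness assumption. It follows the factorization method of Grinshpan et al (2016).

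We use the matrix Fejér–Riesz theorem (Rosenblum and Rovnyak (1985), Chapter 6). *If a square matrix polynomial $H$ is positive semidefinite on $\mathbb R$ and $\det H\not\equiv0$, then $H=P^*P$ on $\mathbb R$ for a square matrix polynomial $P$ that is invertible in the open upper half-plane.*

**Lemma 4.1.** Let $x,y\in\mathbb R^N$ and $b\in[0,\infty)^N$. There exist Hermitian $n\times n$ matrices $X,Y$ and a vector $v\in\mathbb C^n$ such that
$$g(z)=\det M,\qquad\partial_bg(z)=v^*(\operatorname{adj}M)\,v \tag{4.1}$$
for all complex $\zeta_0,\zeta_1,\zeta_2$, where $z=\zeta_0\mathbf 1+\zeta_1x+\zeta_2y$ and $M=\zeta_0I+\zeta_1X+\zeta_2Y$.

**Proof.** Call a pair $f,h\in\mathbb R[\lambda,\xi]$ admissible if the following hold.

- The polynomial $f$ is monic in $\lambda$, and for real $\xi$ its roots are real and $O(1+|\xi|)$.
- For real $\xi$, $h/f=\int(\lambda-\tau)^{-1}\mu_\xi(d\tau)$, where $\mu_\xi\ge0$ is a measure on these roots whose total mass does not depend on $\xi$.

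The pair $f=g(\lambda\mathbf 1-x-\xi y)$, $h=(\partial_bg)(\lambda\mathbf 1-x-\xi y)$ is admissible. The roots are real by the strong Rayleigh property. They lie between the extreme coordinates of $x+\xi y$, because $g$ is homogeneous with non-negative coefficients. If all $\operatorname{Im}z_j>0$, the polynomial $\zeta\mapsto g(z+\zeta b)$ has its zeros in the lower half-plane, so $\operatorname{Im}(\partial_bg/g)(z)\le0$. Thus $h/f$ is a real rational function of $\lambda$ that vanishes at infinity and has non-positive imaginary part in the upper half-plane. It therefore has the required form, with total mass $\partial_bg(\mathbf 1)$.

By homogeneity it suffices to find, for each admissible pair, Hermitian $X,Y$ and a vector $v$ with
$$f=\det(\lambda-X-\xi Y),\qquad h/f=v^*(\lambda-X-\xi Y)^{-1}v.$$

First let $f$ and $h$ be coprime, and let $d\ge1$ be the degree of $f$ in $\lambda$. Their resultant is not zero, so $\mu_\xi$ has $d$ atoms for all but finitely many real $\xi$. The moments $m_l(\xi)$ of $\mu_\xi$ are the Laurent coefficients of $h/f$ at infinity, hence polynomials in $\xi$. We may therefore factor $H=(m_{j+l})_{0\le j,l<d}$ as $P^*P$.

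Let $F(\xi)$ be the matrix of multiplication by $\tau$ modulo $f(\tau,\xi)$ in the basis $1,\tau,\dots,\tau^{d-1}$. Its characteristic polynomial is $f$, and $HF=(m_{j+l+1})$ is real symmetric for real $\xi$. The rational matrix $A=PFP^{-1}$ is thus Hermitian at the real points where $P$ is invertible. It has no poles in the upper half-plane, and by reflection none in the lower. On the real line its norm is its spectral radius, which is $O(1+|\xi|)$. So it has no real poles either, and $A=X+\xi Y$ with Hermitian $X,Y$.

The first column $v$ of $P$ is a polynomial vector with constant norm $\sqrt{m_0}$ on $\mathbb R$, so it is constant. Finally $v^*A^lv=(HF^l)_{00}=m_l$ for all $l\ge0$. This settles the coprime case.

In general write $h/f=h_1/f_1$ in lowest terms, with $f_1$ monic. Apply the coprime case to $(f_1,h_1)$ if $h\ne0$. Apply it also to $(f_0,\partial f_0/\partial\lambda)$ for each monic irreducible factor $f_0$ of $f/f_1$, counted with multiplicity. Take the direct sum of the matrices, and let $v$ vanish outside the block of $f_1$. □

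Comparing (4.1) with (2.5) and (2.6) gives, for $u=\zeta_1x+\zeta_2y$ and $U=\zeta_1X+\zeta_2Y$,
$$L_m(u^m)=\operatorname{tr}U^m,\qquad L_{m+1}(b,u^m)=v^*U^mv . \tag{4.2}$$
For $z\in\mathbb C^N$ put
$$\mathcal E(z)=\frac12\sum_{j,l}w_{jl}(1-\operatorname{Re}z_j\bar z_l).$$

**Lemma 4.2.** Let $u\in\mathbb C^N$, $z=\mathbf 1+u$, $b\in[0,\infty)^N$, and let $p\ge1$ be an integer. Then $|g(z)|\le e^{-\mathcal E(z)}$ and
$$\Big|\partial_bg(z)-g(z)\sum_{m=0}^{2p-1}(-1)^mL_{m+1}(b,u^m)\Big|\le e^{-\mathcal E(z)}\,\frac{4^p}{2\pi}\int_0^{2\pi}L_{2p+1}\big(b,(\operatorname{Re}e^{-i\theta}u)^{2p}\big)\,d\theta .$$

**Proof.** Apply Lemma 4.1 with $x=\operatorname{Re}u$ and $y=\operatorname{Im}u$. Put $U=X+iY$ and $M=I+U$. By (4.2) and (2.2),
$$\operatorname{tr}M^*M=n+2L_1(x)+L_2(x,x)+L_2(y,y)=n-2\mathcal E(z).$$
Now $|\det M|$ is the product of the singular values of $M$, and $\|\operatorname{adj}M\|$ is the product of the $n-1$ largest. The inequality $s^2\le e^{s^2-1}$ therefore gives
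$$|\det M|\le e^{-\mathcal E(z)},\qquad\|\operatorname{adj}M\|\le\sqrt e\,e^{-\mathcal E(z)} .$$
Since $\operatorname{adj}M$ commutes with $U$,
$$\operatorname{adj}M-\det M\sum_{m<2p}(-U)^m=U^p(\operatorname{adj}M)U^p .$$
By (4.2), the quantity to be estimated is thus at most $\|\operatorname{adj}M\|\,\|U^pv\|\,\|(U^*)^pv\|$.

Let
$$X_\theta=X\cos\theta+Y\sin\theta=(e^{-i\theta}U+e^{i\theta}U^*)/2.$$
The vectors $2^{-p}U^pv$ and $2^{-p}(U^*)^pv$ are two distinct Fourier coefficients of $\theta\mapsto X_\theta^pv$. By Bessel's inequality,
$$2\|U^pv\|\,\|(U^*)^pv\|\le\frac{4^p}{2\pi}\int_0^{2\pi}v^*X_\theta^{2p}v\,d\theta .$$
It remains to use (4.2) again and $\sqrt e<2$. □

Taking $z_j=\phi_j(t/\sigma)$ we obtain, for all real $t$,
$$|\varphi(t)|\le e^{-Q(t/\sigma)} . \tag{4.3}$$

**Lemma 4.3.** All $w_{jl}$ are non-negative. Let $A,A'\subset\{1,\dots,N\}$ and $m_1,m_2\ge1$. Let $x_1,\dots,x_{m_1}$ be complex vectors supported in $A$, and $y_1,\dots,y_{m_2}$ complex vectors supported in $A'$, all with coordinates of modulus at most one. Then
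$$|L_{m_1+m_2}(x_1,\dots,x_{m_1},y_1,\dots,y_{m_2})|\le C\sum_{j\in A,\ l\in A'}w_{jl}.$$

**Proof.** Let $x,y\in[0,1]^N$, and take $X,Y$ from Lemma 4.1. Their eigenvalues are the roots of $g(\lambda\mathbf 1-x)$ and $g(\lambda\mathbf 1-y)$, so they lie in $[0,1]$. Put $R=X^{1/2}Y^{1/2}$. By (4.2), $L_2(x,y)=\operatorname{tr}XY=\operatorname{tr}RR^*\ge0$. This proves the first assertion.

Also by (4.2), $L_{m_1+m_2}(x^{m_1},y^{m_2})$ is an average of traces of words in $X,Y$ that contain both letters. After a cyclic shift such a word is $X^lY^{1/2}GY^{1/2}$, with $l\ge1$ and $\|G\|\le1$. Its trace is $\operatorname{tr}(X^{l-1}RGR^*)$, whose modulus is at most $\operatorname{tr}RR^*$. Hence
$$|L_{m_1+m_2}(x^{m_1},y^{m_2})|\le L_2(x,y).$$
For the general case, split each argument into four non-negative vectors with the same support. Then use, in each of the two groups, the polarization formula
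$$L(x_1,\dots,x_m,\cdot)=\frac1{m!}\sum_{J\subset\{1,\dots,m\}}(-1)^{m-|J|}L\Big(\Big(\sum_{l\in J}x_l\Big)^m,\cdot\Big).\qquad\square$$

In Lemmas 4.4–4.6 the population is non-random, $Y_j=a_j$, and $\sigma=1$. Write $y_{jl}=a_l-a_j$, and let $\sum'$ run over the pairs with $y_{jl}>0$. For $x>0$, $y\ge0$ and $\nu\ge2$ put
$$\varepsilon_\nu(x)={\sum}'w_{jl}\min\{(y_{jl}/x)^2,(y_{jl}/x)^\nu\},\qquad\omega(s,s')=\sum_{a_j\le s,\ a_l>s'}w_{jl},$$
$$V(y)=\int_{\mathbb R}\omega(s,s+y)\,ds={\sum}'w_{jl}(y_{jl}-y)_+ .$$
The quantity $\varepsilon_\nu(x)$ is non-increasing and log-convex in $\nu$. Also $\varepsilon_2(x)=x^{-2}$, and $\varepsilon_\nu(x)\le\beta_{\nu'}x^{-\nu'}$ for $2\le\nu'\le\nu$. Term by term one checks that, for $m\ge1$,
$$\int_0^xV(y)y^{\nu-2}dy\le x^\nu\varepsilon_\nu(x),\qquad V(x/m)\le m^\nu x\,\varepsilon_\nu(x), \tag{4.4}$$
$$\int_0^\infty V(y)y^{\nu-2}dy\le\beta_\nu,\qquad\int_x^\infty V(y)y^{\nu-2}dy\le\beta_rx^{\nu-r}\quad(\nu\le r). \tag{4.5}$$

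Let $e_s=\mathbf 1-b_s$, the indicator vector of $\{j:a_j>s\}$. For $v\in[0,\infty)^m$ put $|v|=\max v_l$ and
$$\Lambda_m(s,v)=L_{m+1}(b_s,e_{s+v_1},\dots,e_{s+v_m}).$$
The next proof splits the arguments at the longest gap. This device is familiar from cumulant estimates for mixing sequences (Saulis and Statulevičius (1991)).

**Lemma 4.4.** Let $m\ge1$, $h\ge0$ and $p\ge2$ be integers.

(i) For $0\le x_1<x_2\le\infty$,
$$\int_{\mathbb R}\int_{x_1<|v|\le x_2}|v|^h|\Lambda_m(s,v)|\,dv\,ds\le C\int_{x_1/m}^{x_2}V(y)y^{m+h-1}dy .$$

(ii) Let $\psi:[0,\infty)\to\mathbb C$ be continuously differentiable, with $\psi(0)=0$, $|\psi|\le2$ and $|\psi'|\le1/x$. Put $u_s=(\psi((a_j-s)_+))_j$ and
$$\tilde u_s=\big(\psi(\min\{(a_j-s)_+,x\})\big)_j=\int_0^x\psi'(y)\,e_{s+y}\,dy . \tag{4.6}$$
Then
$$\frac1x\int|L_{m+1}(b_s,\tilde u_s^m)|\,ds\le C\varepsilon_{m+1}(x),$$
$$\frac1x\int|L_{m+1}(b_s,u_s^m)-L_{m+1}(b_s,\tilde u_s^m)|\,ds\le C\varepsilon_p(x).$$

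**Proof.** Let $0\le y<y'$. Consider a value $L_{m+1}(b_s,\dots)$ in which each further argument is either some $e_{s+v}$ with $0\le v\le y$, or a vector bounded by 4 and supported in $\{j:a_j>s+y'\}$. Suppose that the second kind occurs. Write each argument of the first kind as $\mathbf 1-b_{s+v}$, expand, and delete the arguments $\mathbf 1$ by (2.7). Every resulting term contains $b_s$ and an argument of the second kind. So Lemma 4.3 gives
$$|L_{m+1}(b_s,\dots)|\le C\,\omega(s+y,s+y'). \tag{4.7}$$

(i) By symmetry assume $0\le v_1\le\dots\le v_m$. Take the $m$ gaps between $0,v_1,\dots,v_m$ as new variables. The length $y$ of the longest gap satisfies $|v|/m\le y\le|v|$. Apply (4.7) to this gap and integrate over $s$, which gives $CV(y)$. Each of the other $m-1$ gaps ranges over a part of $[0,y]$, and $|v|^h\le(my)^h$. This proves (i).

(ii) The first bound follows from (4.6), part (i) and (4.4). For the second, note that $u_s-\tilde u_s$ is bounded by 4 and supported in $\{j:a_j>s+x\}$. The difference of the two forms is a sum of terms with $l\le m-1$ arguments $\tilde u_s$ and $m-l$ arguments $u_s-\tilde u_s$.

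By (4.6), such a term is an integral over $v\in[0,x]^l$ with a weight of modulus at most $x^{-l}$. For fixed $v$, the points $0,v_1,\dots,v_l,x$ leave a gap of length at least $x/m$. Apply (4.7) to it and integrate over $s$. The result is at most $CV(x/m)\le Cx\,\varepsilon_p(x)$. □

For an integer $p\ge3$ and $x>0$ define the entire function
$$K_x(t)=\sum_{m=1}^{2p-1}(-1)^{m-1}(it)^{m+1}\int_{\mathbb R}\int_{[0,x]^m}e^{it(v_1+\dots+v_m)}\Lambda_m(s,v)\,dv\,ds .$$

**Lemma 4.5.** Let $t$ be real with $|t|\le1/x$. Then
$$|K_x^{(\nu)}(t)|\le Cx^\nu\varepsilon_{\max(\nu,2)}(x),\qquad0\le\nu\le p . \tag{4.8}$$
If also $\varepsilon_3(x)\le1$, then
$$|\varphi(t)-e^{K_x(t)}|\le C\varepsilon_p(x)\,e^{-t^2/2}. \tag{4.9}$$

**Proof.** The $\nu$-th derivative of $t^{m+1}e^{it(v_1+\dots+v_m)}$ is bounded by $C\sum_lx^{l-m-1}|v|^{\nu-l}$, where $0\le l\le\min(\nu,m+1)$. By Lemma 4.4(i) and (4.4), the term with index $l$ contributes at most $Cx^\nu\varepsilon_{m+1+\nu-l}(x)$. Since $m+1+\nu-l\ge\max(\nu,2)$, we get (4.8).

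For (4.9) take $\psi(y)=e^{ity}-1$, so that $u_s$ is the vector in (2.10). Put
$$\vartheta(s)=it\sum_{m=1}^{2p-1}(-1)^{m-1}L_{m+1}(b_s,\tilde u_s^m),\qquad\Theta(s)=\int_{-\infty}^s\vartheta(s')\,ds' .$$
The function $\vartheta$ has bounded support, and $\Theta(\infty)=K_x(t)$ by (4.6). Equation (2.10) and Lemma 4.2 give $\Psi'=-\vartheta\Psi+R$, where $|R(s)|\le e^{-\mathcal E(\mathbf 1+u_s)}R_0(s)$ and
$$\begin{aligned}R_0(s)={}&\frac1x\sum_{m=1}^{2p-1}|L_{m+1}(b_s,u_s^m)-L_{m+1}(b_s,\tilde u_s^m)|\\&+\frac{4^p}{2\pi x}\int_0^{2\pi}L_{2p+1}\big(b_s,(\operatorname{Re}e^{-i\theta}u_s)^{2p}\big)d\theta .\end{aligned}$$
Apply Lemma 4.4(ii) to $\psi$ and to each function $\operatorname{Re}e^{-i\theta}\psi$. Since $\varepsilon_{2p+1}\le\varepsilon_p$, this gives $\int R_0\,ds\le C\varepsilon_p(x)$.

Integrating $(\Psi e^\Theta)'=R\,e^\Theta$ over the line yields
$$e^{K_x(t)}-\varphi(t)=\int R(s)\,e^{\Theta(s)}ds .$$
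It is therefore enough to show that, for all $s$,
$$\operatorname{Re}\Theta(s)-\mathcal E(\mathbf 1+u_s)\le-t^2/2+C\varepsilon_3(x). \tag{4.10}$$

For $y_{jl}>0$ put
$$y_{jl}(s)=(a_l-s)_+-(a_j-s)_+\in[0,y_{jl}],\qquad \sigma_s^2={\sum}'w_{jl}\,y_{jl}(s)^2.$$
Since $1-\cos y\ge y^2/2-\min(y^2,|y|^3)$,
$$\mathcal E(\mathbf 1+u_s)={\sum}'w_{jl}\big(1-\cos ty_{jl}(s)\big)\ge t^2\sigma_s^2/2-\varepsilon_3(x).$$

By Lemma 4.4(ii), the terms with $m\ge2$ contribute at most $C\varepsilon_3(x)$ to $|\Theta(s)|$. The term with $m=1$ equals
$$it\,{\sum}'w_{jl}\int_{a_j}^{\max(a_j,s)}\psi\big(\min\{(a_l-s')_+,x\}\big)\,ds' .$$
For $y\ge0$ we have $|\psi(\min(y,x))-ity|\le2\min(y/x,y^2/x^2)$. So this term differs by at most $2\varepsilon_3(x)$ from
$$-t^2\,{\sum}'w_{jl}\int_{a_j}^{\max(a_j,s)}(a_l-s')_+\,ds'=-\frac{t^2}2(1-\sigma_s^2).$$
This proves (4.10). □

**Lemma 4.6.** For every integer $\nu\ge2$ we have $|\kappa_\nu|\le C\beta_\nu$. If $t\ne0$, $x=1/|t|$ and $p=k+2$, then
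$$\Big|K_x(t)-\sum_{\nu=2}^{k+1}\frac{\kappa_\nu}{\nu!}(it)^\nu\Big|\le C\beta_r|t|^r . \tag{4.11}$$

**Proof.** The Taylor series of $K_x$ starts with the quadratic term. For $2\le\nu\le k+1$ its coefficient of $(it)^\nu$ is
$$\gamma_\nu(x)=\sum_{m=1}^{\nu-1}\frac{(-1)^{m-1}}{(\nu-m-1)!}\int_{\mathbb R}\int_{|v|\le x}(v_1+\dots+v_m)^{\nu-m-1}\Lambda_m(s,v)\,dv\,ds .$$
Lemma 4.4(i) and (4.5) give
$$|\gamma_\nu(\infty)|\le C\beta_\nu,\qquad|\gamma_\nu(\infty)-\gamma_\nu(x)|\le C\beta_rx^{\nu-r}.$$
By (4.8), the Taylor remainder of order $p$ is at most $C\varepsilon_p(x)\le C\beta_r|t|^r$, since $r\le p$. Hence (4.11) holds with $\gamma_\nu(\infty)$ in place of $\kappa_\nu/\nu!$.

Together with (4.9) this shows that, as $t\to0$,
$$\log\varphi(t)=\sum_{\nu=2}^{k+1}\gamma_\nu(\infty)(it)^\nu+O(|t|^r).$$
Since $r>k+1$, it follows that $\gamma_\nu(\infty)=\kappa_\nu/\nu!$. As $k$ is arbitrary, both assertions are proved. □

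**Reduction to a non-random population.** Suppose first that each $Y_j$ takes finitely many values. Form a new population whose units are the pairs $(j,y)$, with value $y$ and selection indicator $\eta_jI\{Y_j=y\}$. Its generating polynomial is obtained from $g$ by the substitution
$$z_j=\sum_yP\{Y_j=y\}\,z_{j,y}.$$
So the new design is strongly Rayleigh of size $n$. By the chain rule its weights (2.1) are $w_{jl}P\{Y_j=y\}P\{Y_l=y'\}$. Thus $S$, all $B_\nu$ and $Q$ are unchanged.

In general, approximate each $Y_j$ in $L^r$ by simple functions of itself. Then $\sigma$, $\varphi$, $Q$, $E|S-ES|^r$, and the $B_\nu$ and $\kappa_\nu$ with $\nu\le r$ all converge. Consequently $|\kappa_\nu|\le CB_\nu$ for random populations too. For the same reason, (3.3) and the inequality (4.13) below need only be proved for non-random populations with $\sigma=1$.

**Lemma 4.7.** Under the conditions of Sec 3,
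$$|\varphi(t)|\le2e^{-t^2/4}\quad(|t|\le T_0),\qquad|W_k(t)|\le C\max(1,\beta_r)\,e^{-t^2/4}\quad(t\in\mathbb R). \tag{4.12}$$
If $\beta_r<1$, then
$$|\varphi(t)-W_k(t)|\le C\beta_r|t|^re^{-t^2/8},\qquad|t|\le T_0 . \tag{4.13}$$

**Proof.** Since $1-\cos y\ge(y^2-|y|^\rho)/2$, we have
$$Q(t/\sigma)\ge(t^2-\beta_\rho|t|^\rho)/2\ge t^2/4,\qquad 1\le|t|\le T_0.$$
With (4.3) this gives the first bound in (4.12), which is trivial for $|t|\le1$.

Put $\tau=\beta_r^{1/(r-2)}$. By (2.4), $|\kappa_\nu|/\sigma^\nu\le C\tau^{\nu-2}$ for $2\le\nu\le k+1$. So for $\nu\le k-1$ the coefficients of $P_\nu$ are at most $C\tau^\nu\le C\max(1,\beta_r)$ in modulus. This gives the second bound.

Now let $\tau<1$, and let the population be non-random with $\sigma=1$. Put $t_1=\tau^{-(\rho-2)/\rho}$ and suppose first that $0<|t|\le t_1$. Then $\tau|t|\le1$, and $\tau^{\nu-2}|t|^\nu\le1$ for all $\nu\ge\rho$. In particular $\varepsilon_3(1/|t|)\le\beta_\rho|t|^\rho\le1$ and $\beta_r|t|^r\le1$. The function
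$$G(\zeta)=\sum_{\nu=3}^{k+1}\frac{\kappa_\nu}{\nu!}(it)^\nu\zeta^{\nu-2}$$
satisfies $|G|\le C$ and $|G^{(l)}|\le C\tau^l|t|^{l+2}$ on $[0,1]$, for $l\ge1$. By (4.9) and (4.11),
$$|\varphi(t)-e^{-t^2/2+G(1)}|\le C\beta_r|t|^re^{-t^2/2}.$$
Taylor's formula for $e^{G(\zeta)}$ gives
$$\Big|e^{G(1)}-\sum_{\nu<k}P_\nu(it)\Big|\le C\tau^k\big(|t|^{k+2}+|t|^{3k}\big).$$
Since $\tau^k\le\beta_r$ and $3k\ge k+2\ge r$, we obtain (4.13) in this range.

For $t_1<|t|\le T_0$ use (4.12) and $1\le(|t|/t_1)^a=\beta_r|t|^a$, where $a=\rho(r-2)/(\rho-2)\ge r$. □

**Proof of Theorem 3.1.** If $\beta_r\ge1$, the bound on the coefficients of $P_\nu$ gives $\Delta_k\le C\beta_r$. Let $\beta_r<1$. Then $T_0>1/2$ and $\sup|\mathbb W_k'|\le C$. Put $a_0=(r-2)/(\rho-2)=\max(1,r-2)$. By (2.4), $T_0^{-a_0}\le C\beta_r$, so (4.12) gives
$$\int_{|t|>T_0}|W_k(t)|\,dt\le C\beta_r . \tag{4.14}$$
Esseen's smoothing inequality (Petrov (1975), Chapter V) states that
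$$\Delta_k\le C\int_{-T}^T\frac{|\varphi(t)-W_k(t)|}{|t|}\,dt+\frac CT\sup|\mathbb W_k'| .$$
Use (4.13) for $|t|\le T_0$, and (4.3) with (4.14) for $T_0<|t|\le T$. □

**Proof of Theorem 3.2.** (a) It suffices to show that $|\varphi(t)-W_k(t)|\le C\beta_r(1+|t|)^k$ for all $t$. For $\beta_r\ge1$ this follows from (4.12). For $\beta_r<1$ and $|t|\le T_0$ it follows from (4.13). For $\beta_r<1$ and $|t|>T_0$ the left side is at most $C\le C(|t|/T_0)^{a_0}\le C\beta_r|t|^{a_0}$, and $a_0\le k$.

(b) By Fourier inversion the left side is at most
$$\int_{|t|\le T_0}|\varphi-W_k|\,dt+\int_{|t|>\min(T_0,\pi\sigma)}|W_k|\,dt+\int_{T_0<|t|\le\pi\sigma}|\varphi|\,dt .$$
Apply (4.3) to the last integral. If $\beta_r\ge1$, the other two are at most $C\beta_r$ by (4.12). Let $\beta_r<1$. For integer values $B_\rho\ge B_2$, so $\sigma^{2-\rho}\le\beta_\rho<1$. Hence $\sigma>1$ and $T_0\le\sigma/2$. Now (4.13) and (4.14) apply. □

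**Proof of Theorem 3.3.** The bound for the cumulants has been proved. For (3.3) we may assume that $Y_j=a_j$ and $\sigma=1$. Write $\bar S=S-ES$.

*Upper bound.* Fix an even integer $p>r$. Let $x\ge1$, so that $\varepsilon_3(x)\le1$, and put $\mathcal M=\max(x^{-p},\varepsilon_p(x))\le1$. By log-convexity, $\varepsilon_\nu(x)\le\mathcal M^{\nu/p}$ for $2\le\nu\le p$. Hence (4.8) gives
$$|K_x^{(\nu)}(t)|\le Cx^\nu\mathcal M^{\nu/p},\qquad 0\le\nu\le p,\quad |t|\le1/x.$$
The $p$-th derivative of $e^{K_x}$ is therefore at most $Cx^p\mathcal M$ on this interval.

For $0<h\le1/(px)$, the modulus of the central $p$-th difference of $\varphi$ at zero, with step $h$, equals $E(2\sin(h\bar S/2))^p$. By (4.9) it is at most $C\varepsilon_p(x)+Ch^px^p\mathcal M\le C\mathcal M$. If $|y|\ge x$, the average of $\sin^p(hy/2)$ over these $h$ is at least a positive constant depending only on $p$. Thus
$$P\{|\bar S|\ge x\}\le C\big(x^{-p}+\varepsilon_p(x)\big),\qquad x\ge1 .$$
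Multiply by $rx^{r-1}$ and integrate. Since
$$\int_0^\infty x^{r-1}\varepsilon_p(x)\,dx=\beta_r\Big(\frac1{r-2}+\frac1{p-r}\Big),$$
we get $E|\bar S|^r\le C(1+\beta_r)$.

*Lower bound.* Clearly $E|\bar S|^r\ge\sigma^r$. A strongly Rayleigh design is negatively associated: increasing functions of disjoint sets of coordinates have non-positive covariance (Borcea et al (2009), Theorem 4.9). Fix $j$ with $\pi_j>0$. Then the sample conditioned to contain $j$, with $j$ removed, is stochastically smaller than the unconditioned sample.

By Strassen's theorem the two can be coupled so that the first is contained in the second. They then differ by a single unit $J$; this is the covering property used by Pemantle and Peres (2014). Comparing expectations gives $\pi_jP\{J=l\}=w_{jl}$ for all $l$. If $a_j\le s$, the conditional law of $S_s$ given $\eta_j=1$ is that of $S_s-(a_J-s)_+$.

Take $f(y)=|y|^r$. Since $f''$ is even and increasing in $|y|$, we have $f'(y)-f'(y-h)\ge r2^{2-r}h^{r-1}$ for all $y$ and $h\ge0$. Integrating (2.9),
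$$\begin{aligned}E|\bar S|^r&=\int\sum_{j:\,a_j\le s}\pi_j\,E\big[f'(S_s)-f'(S_s-(a_J-s)_+)\big]\,ds\\&\ge r2^{2-r}\sum_{j,l}w_{jl}\int_{a_j}^\infty(a_l-s)_+^{r-1}ds=2^{2-r}B_r .\qquad\square\end{aligned}$$

**Proof of Corollary 3.1.** In both cases (2.2) gives $B_r=O(D)$. We claim that for each $\varepsilon>0$ there is $c>0$ such that, eventually,
$$Q(t)\ge cD\qquad\text{for }\varepsilon\le t\le D^{(r-3)/2}.$$
In case (a) this follows from (3.1). In case (b) we use Theorem 5.2 of Hájek (1964): for rejective sampling, $w_{jl}=D^{-1}d_jd_l(1+o(1))$ uniformly in $j\ne l$ as $D\to\infty$. For large $D$ it gives
$$Q(t)\ge\frac D4\Big(1-\Big|D^{-1}\sum d_je^{ita_j}\Big|^2\Big),$$
and the claim follows.

Since $\sigma^2\ge2Q(1)$, we have $D=O(\sigma^2)$, and so $\beta_r=O(D^{-(r-2)/2})$. By (2.4), $B_3/\sigma^2\le(B_r/\sigma^2)^{1/(r-2)}=O(1)$. Hence $T_0/\sigma=\sigma^2/(2B_3)$ is bounded away from zero. Take $T=\max(T_0,\sigma D^{(r-3)/2})$ in (3.2). Then $1/T=O(D^{-(r-2)/2})$, and the integral is $O(e^{-cD}\log D)$. □

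## References

von Bahr, B. (1972). On sampling from a finite set of independent random variables. Z. Wahrsch. Verw. Geb. 24, 279–286.

Berger, Y. G. (1998). Rate of convergence to normal distribution for the Horvitz–Thompson estimator. J. Statist. Plann. Inference 67, 209–226.

Bickel, P. J. and van Zwet, W. R. (1978). Asymptotic expansions for the power of distribution-free tests in the two-sample problem. Ann. Statist. 6, 937–1004.

Bikelis, A. (1969). On the estimation of the remainder term in the central limit theorem for samples from finite populations. Studia Sci. Math. Hungar. 4, 345–354 (Russian).

Borcea, J., Brändén, P. and Liggett, T. M. (2009). Negative dependence and the geometry of polynomials. J. Amer. Math. Soc. 22, 521–567.

Brändén, P. and Jonasson, J. (2012). Negative dependence in sampling. Scand. J. Statist. 39, 830–838.

Chen, J. (2026). Low-order inclusion probabilities do not determine asymptotic normality. arXiv:2610.09168.

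Chen, L. H. Y. and Fang, X. (2015). On the error bound in a combinatorial central limit theorem. Bernoulli 21, 335–359.

Erdős, P. and Rényi, A. (1959). On the central limit theorem for samples from a finite population. Publ. Math. Inst. Hungar. Acad. Sci. 4, 49–61.

Ghosh, S., Liggett, T. M. and Pemantle, R. (2016). Multivariate CLT follows from strong Rayleigh property. arXiv:1607.03036.

Grinshpan, A., Kaliuzhnyi-Verbovetskyi, D. S., Vinnikov, V. and Woerdeman, H. J. (2016). Stable and real-zero polynomials in two variables. Multidimens. Syst. Signal Process. 27, 1–26.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. Publ. Math. Inst. Hungar. Acad. Sci. 5, 361–374.

Hájek, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. Ann. Math. Statist. 35, 1491–1523.

Helton, J. W. and Vinnikov, V. (2007). Linear matrix inequality representation of sets. Comm. Pure Appl. Math. 60, 654–674.

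Höglund, T. (1978). Sampling from a finite population. A remainder term estimate. Scand. J. Statist. 5, 69–71.

*How to fit predictive models for design-based inference under complex sampling* (2026). arXiv:2612.29917.

Hu, Z., Robinson, J. and Wang, Q. (2007). Edgeworth expansions for a sample sum from a finite set of independent random variables. Electron. J. Probab. 12, 1402–1417.

Loonis, V. and Mary, X. (2019). Determinantal sampling designs. J. Statist. Plann. Inference 199, 60–88.

Michelen, M. and Sahasrabudhe, J. (2019). Central limit theorems and the geometry of polynomials. arXiv:1908.09020.

Mirakhmedov, Sh. A. (1983). An asymptotic expansion for a sample sum from a finite sample. Theory Probab. Appl. 28, 492–502.

Mirakhmedov, S. M., Jammalamadaka, S. R. and Mohamed, I. B. (2014). On Edgeworth expansions in generalized urn models. J. Theoret. Probab. 27, 725–753.

Mohamed, I. B. and Mirakhmedov, S. M. (2013). Approximation by normal distribution for a sample sum in sampling without replacement from a finite population. arXiv:1312.3256.

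Pemantle, R. and Peres, Y. (2014). Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. Combin. Probab. Comput. 23, 140–160.

Petrov, V. V. (1975). Sums of Independent Random Variables. Springer, Berlin.

Plaumann, D. and Vinzant, C. (2013). Determinantal representations of hyperbolic plane curves: an elementary approach. J. Symbolic Comput. 57, 48–60.

Rosenblum, M. and Rovnyak, J. (1985). Hardy Classes and Operator Theory. Oxford University Press, New York.

Saulis, L. and Statulevičius, V. A. (1991). Limit Theorems for Large Deviations. Kluwer, Dordrecht.

Shao, Q.-M. (2000). A comparison theorem on moment inequalities between negatively associated and independent random variables. J. Theoret. Probab. 13, 343–356.

Soshnikov, A. (2002). Gaussian limit for determinantal random point fields. Ann. Probab. 30, 171–187.

Zhao, L. C., Wu, C. Q. and Wang, Q. (2004). Berry–Esseen bound for a sample sum from a finite set of independent random variables. J. Theoret. Probab. 17, 557–572.

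*Note.* The first inequality of Lemma 4.2 is of Szász type. The idea of deriving such global bounds from determinantal representations appears in G. Knese (2019), Global bounds on stable polynomials, Complex Anal. Oper. Theory 13, 1895–1915.
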